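# A Sharp Smoothness Threshold for Generalized Moment Problems with Complexity Constraint

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** On a compact interval, the convex optimization approach of Byrnes and Lindquist represents every positive sequence as the moments of a density $\Psi/Q$, where $\Psi$ is a fixed prior and $Q$ is a positive combination of the basis functions $1,\alpha_1,\dots,\alpha_n$. This is known for Lipschitz bases and priors bounded away from zero. In this paper we determine how far the smoothness can be lowered when the prior may be adapted to the basis. For $n\ge4$ real functions, the critical Hölder exponent is $(n-2)/(n-1)$. Below it we construct a basis for which every integrable prior misses a set of positive sequences of positive volume. At or above it, every basis has a prior that misses none. We also find the critical exponent for priors in $L^p$, for every $p$, and decide whether it is attained. For $n\le3$, continuity suffices for an integrable prior to exist.

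**Key words.** Moment problems, complexity constraint, convex optimization, Hölder continuity, entropy, monotone maps.

## 1 Introduction

Rational covariance extension and Nevanlinna–Pick interpolation with a degree constraint can both be solved by minimizing a strictly convex functional [3, 4]. In [5], Byrnes and Lindquist traced this to a property of generalized moment problems. One fixes a prior $\Psi$ and seeks a density $\Psi/Q$ with prescribed moments, where $Q$ is a positive function in the span of the basis. For $C^2$ bases, their Theorem 3.4 asserts that every positive sequence is obtained in this way exactly once. The theory was developed further in [6].

The role of smoothness is to keep the minimizer off the boundary of the cone of positive functions. On a compact interval, with a prior bounded away from zero, Lipschitz continuity is enough [7]; see also Borwein and Lewis [2] for the Burg entropy. Karlsson, Lindquist and Ringh [12] isolated the underlying integrability condition and gave a non-Lipschitz basis for which the constant prior fails. However, they also observed that a change of variables makes their basis Lipschitz, and this amounts to replacing the prior by another one. Their example therefore rules out a particular prior, but not the method.

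In this paper we ask when the method itself fails, in the sense that no prior will do. The answer depends on the number of moments. For $n\ge4$ nonconstant basis functions, Theorem 3.1 gives examples of such failure for every Hölder exponent below $(n-2)/(n-1)$. Theorem 3.2 shows that there are none at or above this exponent. The positive result covers nowhere differentiable bases, which no change of variables can make Lipschitz. The two theorems also give the exact tradeoff between the smoothness of the basis and the integrability of the prior. To our knowledge, neither the examples nor the positive result below the Lipschitz class were previously known.

We first reduce the existence of a prior to the nonexistence of a measure with a small potential. This step is modeled on the theorem of Evans [10] and the minimax approach to capacity of Fuglede [11]. The examples, in Section 4, are built from Cantor sets. The main work is in Section 5, where an entropy inequality, summed over all scales, shows that the examples cannot be improved. A result of a related kind is the bound of Berck, Bernig and Vernicos [1] on the volume entropy of a planar Hilbert geometry in terms of the dimension of its extreme points.

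## 2 The choice of prior as a boundary problem

Let $\mathcal I$ be a compact interval. A *basis of order $n$* is a vector $\alpha=(\alpha_0,\dots,\alpha_n)$ of linearly independent, continuous real functions on $\mathcal I$ with $\alpha_0=1$. Complex moment conditions are included by taking real and imaginary parts. For $q\in\mathbb R^{n+1}$ write $Q=\sum_k q_k\alpha_k$. Let $\mathfrak P_+$ be the set of $q$ such that $Q>0$ on $\mathcal I$. Let $\mathfrak C_+$ be the set of *positive sequences*, that is, of $c$ such that $\langle c,q\rangle>0$ for all $q\in\overline{\mathfrak P}_+\setminus\{0\}$.

A *prior* is a function $\Psi\in L^1(\mathcal I)$ that is positive almost everywhere. We call it *universal* if the moment equations

$$F(q):=\int_{\mathcal I}\alpha\,\frac{\Psi}{Q}\,dt=c \tag{2.1}$$

have a solution $q\in\mathfrak P_+$ for every $c\in\mathfrak C_+$. A solution is a critical point, and hence the unique minimizer, of the strictly convex functional

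$$\mathbb J_\Psi(q)=\langle c,q\rangle-\int_{\mathcal I}\Psi\log Q\,dt .$$

Thus a universal prior is one for which the conclusion of [5, Theorem 3.4] holds. The next lemma is known in substance; compare [2] and [12, Condition 3.1 and Theorem 5.1].

**Lemma 2.1.** *A prior $\Psi$ is universal if and only if*

$$\int_{\mathcal I}\frac{\Psi}{Q}\,dt=\infty\quad\text{for all } q\in\partial\mathfrak P_+ . \tag{2.2}$$

*If $q\in\partial\mathfrak P_+$ violates (2.2) and $Q(t_0)=0$, then for every $\tau\ge0$ the positive sequence $F(q)+\tau\alpha(t_0)$ lies outside $F(\mathfrak P_+)$.*

*Proof.* Let $c\in\mathfrak C_+$. On $\overline{\mathfrak P}_+$ the functional $\mathbb J_\Psi$ is lower semicontinuous by Fatou's lemma. It is coercive, since $\langle c,q\rangle$ is bounded below by a positive multiple of $|q|$. Hence it has a minimizer $q$. If $q\in\partial\mathfrak P_+$, replace $Q$ by $Q+\varepsilon$. The value of $\mathbb J_\Psi$ is continuous at $\varepsilon=0$ by monotone convergence. Its derivative $c_0-\int\Psi/(Q+\varepsilon)\,dt$ is negative for small $\varepsilon>0$ if (2.2) holds, which is impossible. So $q\in\mathfrak P_+$, and (2.1) follows.

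Conversely, let $q,\tilde q\in\overline{\mathfrak P}_+$ be such that $\Psi/Q$ and $\Psi/\tilde Q$ are integrable. Set $c=F(q)+\tau\alpha(t_0)$ and $\tilde c=F(\tilde q)+\tilde\tau\alpha(\tilde t_0)$, where $\tau,\tilde\tau\ge0$ and $\tau Q(t_0)=\tilde\tau\tilde Q(\tilde t_0)=0$. These sequences are positive, and

$$\langle c-\tilde c,\tilde q-q\rangle=\int_{\mathcal I}\Psi\frac{(Q-\tilde Q)^2}{Q\tilde Q}\,dt+\tau\tilde Q(t_0)+\tilde\tau Q(\tilde t_0). \tag{2.3}$$

Therefore $c=\tilde c$ forces $q=\tilde q$. Taking $q\in\partial\mathfrak P_+$, $\tilde q\in\mathfrak P_+$ and $\tilde\tau=0$ proves the remaining claims. ∎

**Example 2.2.** If the basis is Lipschitz and $q\in\partial\mathfrak P_+$, then $Q(t)\le C|t-t_0|$ for some $t_0$. Hence $\Psi=1$ is universal [7]. For the basis $(1,t^{1/3},t^{2/3})$ on $[-1,1]$, considered in [12, Example 3.8], the choice $Q=t^{2/3}$ shows that $\Psi=1$ is not universal. However, $\Psi=|t|^{-2/3}$ is, as the substitution $t=y^3$ shows.

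## 3 The generalized moment problem with a Hölder continuous basis

A basis is *of class $C^s$*, $0<s\le1$, if $|\alpha(t)-\alpha(t')|\le C|t-t'|^s$. Here and below, $C$ denotes a positive constant that may change from line to line. For $n\ge4$, set

$$p_n=\frac{(n-1)^2}{2n-3},\qquad s(n,p)=\frac{1-1/p}{1-(n-1)\bigl(1-\sqrt{1-1/p}\,\bigr)^2}\quad(p_n<p<\infty).$$

The number $s(n,p)$ lies strictly between $(n-2)/(n-1)$ and $1$, and it tends to these two values as $p\to p_n$ and $p\to\infty$, respectively. We call a pair $(s,p)$, with $0<s\le1$ and $1\le p\le\infty$, *admissible* if one of the following holds:

- (i) $1\le p\le p_n$ and $s\ge (n-2)/(n-1)$;
- (ii) $p_n<p<\infty$ and $s>s(n,p)$;
- (iii) $p=\infty$ and $s=1$.

**Theorem 3.1.** *Let $n\ge4$, and suppose that $(s,p)$ is not admissible. Then there is a basis of order $n$ and class $C^s$ such that, for every prior $\Psi\in L^p(\mathcal I)$, the set of $c\in\mathfrak C_+$ for which (2.1) has no solution in $\mathfrak P_+$ has positive Lebesgue measure.*

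**Theorem 3.2.** *Let $n\ge4$, and suppose that $(s,p)$ is admissible. Then every basis of order $n$ and class $C^s$ has a universal prior $\Psi\in L^p(\mathcal I)$ with $\Psi\ge1$.*

**Proposition 3.3.** *If $1\le n\le3$, every basis of order $n$ has a universal prior.*

For example, with five moments $c_0,\dots,c_4$, every basis of class $C^{2/3}$ has a universal prior in $L^{9/5}$. For any smaller Hölder exponent there need not be one even in $L^1$.

The theorems are proved in Sections 4 and 5. Both proofs use the following coordinates on $\partial\mathfrak P_+$. Put $m=n-1$, $x=(\alpha_1,\dots,\alpha_m)$ and $\mathcal K=[-1,1]^m$. For $v\in\mathcal K$ define

$$h(v)=\max_{t\in\mathcal I}\{\langle v,x(t)\rangle-\alpha_n(t)\},\qquad Q_v(t)=h(v)-\langle v,x(t)\rangle+\alpha_n(t).$$

Then $\min Q_v=0$, so the coefficient vector $q_v$ belongs to $\partial\mathfrak P_+$. Conversely, every nonzero element of $\partial\mathfrak P_+$ is a positive multiple of some $q_v$, after we move the function $\alpha_k$, $k\geq1$, with the largest $|q_k|$ to the last place and possibly change its sign. We refer to these $2n$ choices as *charts*. The *potential* of a probability measure $\nu$ on $\mathcal K$ is

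$$U_\nu(t)=\int_{\mathcal K}\frac{d\nu(v)}{Q_v(t)} .$$

We write $p'$ for the exponent conjugate to $p$.

**Lemma 3.4.** *Let $1\le p<\infty$. Suppose that in no chart is there a probability measure $\nu$ with $U_\nu\in L^{p'}$. Then there is a universal prior $\Psi\in L^p$ with $\Psi\ge1$.*

*Proof.* Fix a chart, and let $U_{\nu,\varepsilon}$ be the potential with $Q_v$ replaced by $Q_v+\varepsilon$. For a separately continuous bilinear function on a product of two convex sets, one of them compact, the supremum and the minimum may be interchanged [14]. The probability measures on $\mathcal K$ are weak\* compact, so

$$\sup_{\Psi\ge0,\ \|\Psi\|_p\le1}\ \min_{v\in\mathcal K}\int_{\mathcal I}\frac{\Psi\,dt}{Q_v+\varepsilon}=\min_\nu\|U_{\nu,\varepsilon}\|_{p'} .$$

Suppose that the right member is at most $M$ for all $\varepsilon>0$. The nested compact sets $\{\nu:\|U_{\nu,\varepsilon}\|_{p'}\le M\}$ then have a common element. By monotone convergence it satisfies $\|U_\nu\|_{p'}\le M$, contrary to assumption.

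Hence there are $\Psi_j\ge0$ with $\|\Psi_j\|_p\le1$ and $\int\Psi_j/Q_v\,dt\ge4^j$ for all $v$. Form $\sum_{j\geq1}2^{-j}\Psi_j$, sum over the charts, and add $1$. The result satisfies (2.2). ∎

Let $t_v$ be the smallest zero of $Q_v$. It is a lower semicontinuous, hence Borel, function of $v$. Put $x_v=x(t_v)$ and

$$D(w,v):=Q_w(t_v)=h(w)-h(v)-\langle x_v,w-v\rangle .$$

This is the Bregman divergence of the convex function $h$. Direct calculation gives

$$0\le D(w,v)\le D(w,v)+D(v,w)=\langle x_w-x_v,w-v\rangle, \tag{3.4}$$

$$D(w,u)=D(v,u)+D(w,v)+\langle x_v-x_u,w-v\rangle . \tag{3.5}$$

*Proof of Proposition 3.3.* We use Minty's parameterization [13] of a monotone set, much as in Dudley's approximation of convex bodies [9]. Suppose that $U_\nu\le M$ almost everywhere. Since $U_\nu$ is lower semicontinuous, the bound holds everywhere, and in particular at each $t_v$.

The points $y_v=v+x_v$ lie in a bounded subset of $\mathbb R^m\subset\mathbb R^2$. By (3.4), $D(w,v)\le|y_w-y_v|^2/4$, so

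$$\iint|y_w-y_v|^{-2}\,d\nu(w)\,d\nu(v)<\infty .$$

However, a bounded planar set is covered by $O(r^{-2})$ squares of side $r\le1$. The Cauchy–Schwarz inequality then gives $(\nu\times\nu)\{|y_w-y_v|\le2r\}\ge r^2/C$, and so the integral diverges. Lemma 3.4 with $p=1$ completes the proof. ∎

## 4 A basis for which no prior is universal

To prove Theorem 3.1 we construct a basis for which Lebesgue measure on $[0,1)^m$ has its potential in $L^{p'}$. The classes $C^s$ are nested, as are the spaces $L^p$, and $s(n,p)\to1$ as $p\to\infty$. It therefore suffices to treat two cases, in each of which we choose parameters $b$ and $\gamma$.

(a) $p=1$ and $s<1-1/m$. Since $m\ge3$, we can choose $b$ with $\max(1,sm)<b<m-1$. Put $\gamma=0$.

(b) $p_n<p<\infty$ and $s=s(n,p)$. Put $\lambda=\sqrt{1-1/p}$, $b=\lambda/(1-\lambda)$ and $\gamma=2b^2/m$. Then

$$m(1-\lambda)<1,\qquad p'=\lambda^{-2},\qquad \lambda^2/s+m(1-\lambda)^2=1 . \tag{4.6}$$

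The first relation gives $b>m-1$. Together with the third it gives $\lambda^2/s>m\lambda(1-\lambda)$, that is, $b>sm$.

In both cases $s<1$ and $b>\max(1,sm)$. Put $\ell_k=2^{-bk}(k+k_0)^\gamma$ for $k\ge1$, with $k_0$ so large that $\ell_{k+1}/\ell_k\le\eta$ for some $\eta<\min(1/2,2^{-sm})$.

We first define $x$. Let $\iota$ be a bijection of $\{0,1\}^m$ onto $\{0,\dots,2^m-1\}$. For each sequence $\sigma=(\sigma_k)$ in $\{0,1\}^m$, set

$$t(\sigma)=\sum_{k\ge1}\iota(\sigma_k)\,\ell_k^{1/s},\qquad x(t(\sigma))=\sum_{k\ge1}\sigma_k\ell_k .$$

Suppose that two sequences first differ at place $k$. Their values of $t$ differ by at least $\ell_k^{1/s}/C$, because $\eta^{1/s}<2^{-m}$. Their values of $x$ differ by at most $C\ell_k$. Thus $x$ is well defined and of class $C^s$ on the Cantor set $E$ of all points $t(\sigma)$. Let $\mathcal I=[0,\max E]$, and extend $x$ affinely across the gaps of $E$. The extension is again of class $C^s$.

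Next we define $\alpha_n$. For $u\in[0,1)$ with binary digits $e_k(u)$, put $\psi(u)=\sum_k e_k(u)\ell_k$. Since $\eta<1/2$, this function is increasing, and

$$\psi(u')-\psi(u)\ge\ell_k/C\quad\text{whenever } u'-u\ge2^{-k}. \tag{4.7}$$

Let $\varphi(u)=\int_0^u\psi$, and let $f(y)=\max_{0\le u\le1}\{uy-\varphi(u)\}$, which is Lipschitz. Set

$$\alpha_n(t)=\sum_{i=1}^m f(x_i(t))+r(t),\qquad r(t)=\operatorname{dist}(t,E)^s .$$

Then $\alpha=(1,x,\alpha_n)$ is of class $C^s$. The functions $1,x_1,\dots,x_m$ are linearly independent, since $x(E)$ is a product of infinite sets. On a gap of $E$ they are Lipschitz, whereas $\alpha_n$ is not. Hence $\alpha$ is a basis of order $n$.

The function $g_y(u)=f(y)-uy+\varphi(u)$ is convex on $[0,1]$ and has minimum $0$ at some point $u_0(y)$. Moreover, $g_{\psi(u)}(u)=0$. For each $v\in[0,1)^m$ there is a $t\in E$ with $x_i(t)=\psi(v_i)$ for all $i$. Consequently $h(v)=\sum_i\varphi(v_i)$, and

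$$Q_v(t)=\sum_{i=1}^m g_{x_i(t)}(v_i)+r(t).$$

We claim that $g_y(u)\ge2^{-k}\ell_k/C$ when $|u-u_0(y)|\ge2^{1-k}$. To the right of $u_0(y)$ the derivative $\psi-y$ of $g_y$ is nonnegative. By (4.7) it is at least $\ell_k/C$ beyond $u_0(y)+2^{-k}$. Integration proves the claim on that side, and the other side is symmetric.

Let $U$ be the potential of Lebesgue measure on $[0,1)^m$. Splitting the cube into dyadic shells around the point $(u_0(x_i(t)))_{i=1}^m$, we obtain

$$U(t)\le C\sum_{k\ge1}\frac{2^{-mk}}{2^{-k}\ell_k+r(t)} . \tag{4.8}$$

In case (a), the sum is at most $\sum_k2^{(b+1-m)k}<\infty$, so $U\in L^\infty$.

In case (b), consider the set of $t$ for which $\rho/2<r(t)\le\rho$, where $\rho$ is small. Put $z=\rho\,(\log(1/\rho))^{-\gamma}$. Since $b+1>m$, the sum in (4.8) is bounded by a constant times a term for which $2^{-k}\ell_k\asymp\rho$, that is, $2^{-(b+1)k}\asymp z$. Hence $U\le Cz^{m(1-\lambda)}/\rho$ on this set.

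To estimate its measure, choose $j$ with $\ell_j\asymp\rho$, so that $2^{-bj}\asymp z$. Since $E$ is covered by $2^{mj}$ intervals of length $C\ell_j^{1/s}$, the measure is at most $C\rho^{1/s}z^{-m/b}$. By (4.6), the integral of $U^{p'}$ over the set is then at most

$$C\rho^{1/s-1/\lambda^2}z^{m/b^2}=C(z/\rho)^{m/b^2}=C(\log(1/\rho))^{-2}.$$

This is summable over dyadic $\rho$. The set $E$ is null because $b>sm$, and $U$ is bounded away from $E$. Hence $U\in L^{p'}$.

Now let $\Psi\in L^p$ be any prior. In both cases $\int\Psi U\,dt<\infty$. By Fubini's theorem, $\Psi/Q_v$ is integrable for almost every $v\in[0,1)^m$. For such $v$, Lemma 2.1 shows that all the sequences

$$c=F(q_v/a)+\tau\alpha(t_v)=aF(q_v)+\tau\alpha(t_v),\qquad 1\le a\le2,\ \tau\ge0, \tag{4.9}$$

belong to the Borel set $N=\mathfrak C_+\setminus F(\mathfrak P_+)$. For fixed $v$ they fill a two-dimensional strip, since $\langle F(q_v),q_v\rangle>0=\langle\alpha(t_v),q_v\rangle$.

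It remains to show that $N$ is not null. The functions $Q_v/a$ are uniformly bounded, and the matrix $\int\alpha\alpha^{\mathsf T}\Psi\,dt$ is positive definite. So (2.3) yields $|q-\tilde q|\le C|c-\tilde c|$ for any two sequences (4.9), where $q=q_v/a$. Since $v=-(q_1,\dots,q_m)/q_n$ and $q_n\geq1/2$, the parameter $v$ is a Lipschitz function of $c$. Extend it to a Lipschitz map $\mathbb R^{m+2}\to\mathbb R^m$. If $N$ were null, the coarea formula would imply that almost every fiber of this map meets $N$ in a set of zero area. This contradicts the existence of the strips and proves Theorem 3.1.

## 5 An entropy inequality and the existence of universal priors

Next we prove Theorem 3.2. Case (iii) is contained in Example 2.2. So let $p<\infty$ and $\mathcal I=[0,1]$, and put $\theta=1-1/p$. By Lemma 3.4, it suffices to derive a contradiction from a probability measure $\nu$ on $\mathcal K$ with $U:=U_\nu\in L^{p'}$. Logarithms are now to base 2.

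We use two nested sequences of partitions of $\mathcal K$. For $i\ge0$, divide $\mathcal I$ into $2^{\lceil i/s\rceil}$ equal intervals, which we call the intervals of *level $i$*. Let $A_i(v)$ be the set of $w$ such that $t_w$ and $t_v$ lie in the same interval of level $i$. Divide $\mathcal K$ into $2^{mj}$ equal cubes, and let $B_j(v)$ be the one containing $v$. Then

$$|x_w-x_v|\le C2^{-i}\ \text{ for } w\in A_i(v),\qquad |w-v|\le C2^{-j}\ \text{ for } w\in B_j(v). \tag{5.10}$$

Define the entropies

$$H(i,j)=-\int\log\nu\bigl(A_i(v)\cap B_j(v)\bigr)\,d\nu(v),\qquad \delta(i)=\lceil i/s\rceil-H(i,0).$$

The function $H$ is nondecreasing in each argument, and $H(0,j)\le mj$. The deficiency $\delta$ is nondecreasing, since splitting each cell into $2^d$ parts raises the entropy by at most $d$. Also $0\le\delta(i)\le\lceil i/s\rceil$. For real $y\geq0$, put $\delta(y)=\delta(\lfloor y\rfloor)$ and $\Delta(y)=\int_0^y\delta$.

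For each $k\ge0$ we construct a Markov chain $V_0,\dots,V_{k+1}$. Let $V_0$ have law $\nu$. For $i=0,\dots,k$, draw $V_{i+1}$ from $\nu$ conditioned on the cell

$$Z_i=A_{k-i}(V_i)\cap B_i(V_i).$$

Every $V_i$ has law $\nu$. Write $V=V_0$ and $W=V_{k+1}$. We shall see that $V$ and $W$ share little information on average over $k$, although $D(W,V)$ is small. A potential in $L^{p'}$ will not permit both.

**Lemma 5.1.** *The pair $(V,W)$ has a density $\pi_k$ with respect to $\nu\times\nu$. The mutual informations $M_k=\mathbb E\log\pi_k(V,W)$ satisfy*

$$\sum_{k=0}^{T-1}M_k\le\sum_{i=1}^{X}H(i,0)+\sum_{j=1}^{Y}H(0,j) \tag{5.11}$$

*for all integers $X,Y\ge0$ with $X+Y=T\geq1$.*

*Proof.* The steps before time $i$ preserve the cell $A_{k-i+1}$, and the steps from time $i$ on preserve the cell $B_i$. Hence the endpoints determine all the cells:

$$Z_i=A_{k-i}(V)\cap B_i(W),\qquad Z_{i-1}\cap Z_i=A_{k-i+1}(V)\cap B_i(W).$$

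The transition from $Z_{i-1}$ to $Z_i$ has probability $\nu(Z_{i-1}\cap Z_i)/\nu(Z_{i-1})$. Given $Z_k$, the point $W$ has density $1/\nu(Z_k)$ on $Z_k$. Therefore

$$\pi_k(v,w)=\frac{\prod_{i=1}^k\nu\bigl(A_{k-i+1}(v)\cap B_i(w)\bigr)}{\prod_{i=0}^k\nu\bigl(A_{k-i}(v)\cap B_i(w)\bigr)},$$

interpreted as zero if a factor vanishes. At $(v,w)=(V,W)$, the sets with index $i$ are cells containing $V_i$, which has law $\nu$. Consequently, with $S(k)=\sum_{i=0}^kH(k-i,i)$,

$$M_k=S(k)-\sum_{i=1}^kH(k+1-i,i)=S(k)-S(k+1)+H(k+1,0)+H(0,k+1).$$

Since $S(0)=0$, summation gives

$$\sum_{k=0}^{T-1}M_k=\sum_{k=1}^T\bigl[H(k,0)+H(0,k)\bigr]-S(T).$$

Finally, the monotonicity of $H$ gives $S(T)\ge\sum_{i=X+1}^TH(i,0)+\sum_{j=Y+1}^TH(0,j)$, and (5.11) follows. ∎

**Lemma 5.2.** *As $k\to\infty$, we have $2^k\,\mathbb E\,D(W,V)=o(k)$.*

*Proof.* Fix an integer $L\ge1$. Let $i$ run through the multiples of $L$ in $[0,k]$, and put $i^+=\min(i+L,k+1)$. Summing (5.10) along the chain, we get

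$$|x_{V_i}-x_V|\le C2^{i-k},\qquad |V_{i^+}-V_i|\le C2^{-i},\qquad |x_{V_{i^+}}-x_{V_i}|\le C2^L2^{i-k},$$

with $C$ independent of $L$ and $k$. By (3.5),

$$D(W,V)=\sum_i\Bigl[D(V_{i^+},V_i)+\langle x_{V_i}-x_V,\,V_{i^+}-V_i\rangle\Bigr].$$

Each inner product is at most $C2^{-k}$. Since every $V_i$ has law $\nu$, (3.4) now yields

$$2^k\,\mathbb E\,D(W,V)\le C(k/L+1)+\int\sum_i\beta_i(v)\,d\nu(v), \tag{5.12}$$

where $\beta_i(v)=2^k\,\mathbb E\bigl[\langle x_{V_{i^+}}-x_{V_i},V_{i^+}-V_i\rangle\mid V_i=v\bigr]$.

Put $K=C2^L\geq1$. For $\nu$-almost every $v$ we can choose points $w_i\in\mathcal K$ such that the vectors

$$\xi_i=2^{k-i}(x_{w_i}-x_v),\qquad u_i=2^i(w_i-v)$$

have norm at most $K$ and satisfy $\langle\xi_i,u_i\rangle\ge\beta_i(v)$. Applying (3.4) to $w_i$ and $w_j$, we obtain

$$0\le\langle\xi_i,u_i\rangle+\langle\xi_j,u_j\rangle-2^{i-j}\langle\xi_i,u_j\rangle-2^{j-i}\langle\xi_j,u_i\rangle .$$

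Hence $\langle\xi_i,u_j\rangle\le3K^22^{j-i}$ for $i>j$. If $\beta_j(v)>1$ and $2^{i-j}\ge6K^2$, it follows that $\langle\xi_j-\xi_i,u_j\rangle>1/2$, and so $|\xi_i-\xi_j|>1/(2K)$.

A ball of radius $K$ in $\mathbb R^m$ contains boundedly many points with this separation. Therefore the number of indices $j$ with $\beta_j(v)>1$ is bounded in terms of $K$ and $m$ alone. Since always $\beta_j(v)\le K^2$, the integrand in (5.12) is at most $k/L+C_L$, with $C_L$ independent of $k$ and $v$. Letting $k\to\infty$ and then $L\to\infty$ proves the lemma. ∎

**Lemma 5.3.** *Let $0<\lambda<1$ and $\kappa(\lambda)=\lambda^2/s+m(1-\lambda)^2-1$. There are a constant $C$ and a function $\omega(T)\to\infty$ such that, for all real $T\ge2$,*

$$\Delta(\lambda T)\le\theta\Delta(T)+\tfrac12\kappa(\lambda)T^2+CT\log T, \tag{5.13}$$

$$\Delta(\lambda T)\le\theta T\delta(T)+\tfrac12\kappa(\lambda)T^2-T\omega(T). \tag{5.14}$$

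*Proof.* Since $\delta(y)=O(y+1)$, rounding $T$ changes the inequalities by $O(T)$. We may therefore take $T$ to be an integer. Lemma 5.1 with $X=\lfloor\lambda T\rfloor$ gives

$$\sum_{k<T}M_k\le\tfrac12(\kappa(\lambda)+1)T^2-\Delta(\lambda T)+CT. \tag{5.15}$$

We now bound $M_k$ from below. For $j\ge k$, let $t'$ be uniformly distributed on the interval of level $j$ containing $t_V$, and independent of $W$ given $V$. The density $\varrho_j$ of $t'$ does not depend on $k$, and $\mathbb E\log\varrho_j(t')=\delta(j)$. We have

$$\mathbb E\log U(t')\le\theta\,\delta(j)+\log\|U\|_{p'} . \tag{5.16}$$

This is obvious for $p'=\infty$. Otherwise it follows from Jensen's inequality and $\mathbb E[U(t')^{p'}/\varrho_j(t')]\le\|U\|_{p'}^{p'}$.

The functions $Q_w$ have uniformly bounded Hölder constants, so $Q_W(t')\le D(W,V)+C2^{-k}$. By Lemma 5.2 there is an $R=R(T)\ge1$ with $R=o(T)$ such that

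$$\mathbb E\,Q_W(t')\le\varepsilon_k:=R2^{-k}\quad\text{for all } k<T,\ j\ge k .$$

Define

$$G_k(w,t)=\frac{\varepsilon_k}{(Q_w(t)+\varepsilon_k)^2},\qquad U_k(t)=\int G_k(w,t)\,d\nu(w).$$

Summing separately over $\varepsilon_k\le Q_w(t)$ and $\varepsilon_k>Q_w(t)$, we find that $\sum_kG_k(w,t)\le4/Q_w(t)$. Thus $\sum_kU_k\le4U$.

The definition of $\pi_k$ gives

$$\mathbb E\left[\frac{G_k(W,t')}{\pi_k(V,W)\,U_k(t')}\right]\le1 .$$

We apply Jensen's inequality, as in the variational inequality of Donsker and Varadhan [8], and then apply it again to $\log(Q_W(t')+\varepsilon_k)$. This yields

$$M_k\ge\mathbb E\log G_k(W,t')-\mathbb E\log U_k(t')\ge k-\log(4R)-\mathbb E\log U_k(t'). \tag{5.17}$$

First take $j=k$, and use $U_k\le4U$ and (5.16). Summation gives

$$\sum_{k<T}M_k\ge\tfrac12T^2-\theta\Delta(T)-CT\log T,$$

which together with (5.15) proves (5.13).

Next take $j=T$ for all $k<T$, so that $t'$ has the same law for every $k$. The arithmetic–geometric mean inequality gives $\sum_{k<T}\log U_k\le T\log(4U/T)$. Hence, by (5.16) and (5.17),

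$$\sum_{k<T}M_k\ge\tfrac12T^2-\theta T\delta(T)+T\log(T/R)-CT .$$

This proves (5.14) with $\omega(T)=\log(T/R)-C$. ∎

We can now complete the proof of Theorem 3.2. The function $d(T)=\Delta(T)/T^2$ is nonnegative and bounded for $T\ge1$.

In case (ii), take $\lambda=\sqrt\theta$. The hypothesis $s>s(n,p)$ says precisely that $\kappa(\lambda)<0$. By (5.13),

$$d(T)\ge d(\lambda T)+\frac{|\kappa(\lambda)|}{2\theta}-o(1).$$

Thus $d(\lambda^{-j})\to\infty$ as $j\to\infty$, a contradiction.

In case (i), we may assume that $s=1-1/m$. Then

$$\kappa(\lambda)=\frac{(\lambda-s)^2}{s(1-s)},$$

and $p\le p_n$ says that $\theta\le s^2$. Since $\delta\ge0$, we may replace $\theta$ by $s^2$ in (5.13) and (5.14). We show that (5.13) forces $\delta$ to grow so slowly that (5.14) fails.

Let $d_*=\liminf_{T\to\infty}d(T)$. By (5.13), $(\lambda^2-s^2)d_*\le\kappa(\lambda)/2$. Dividing by $\lambda-s$ and letting $\lambda\downarrow s$, we obtain $d_*=0$.

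With $\lambda=s$, (5.13) gives $d(sT)\le d(T)+C(\log T)/T$. Iterating and summing the errors, we get

$$d(T)\le d(s^{-j}T)+C\,\frac{\log T}{T}\quad\text{for all } j\ge1 .$$

Because $\Delta$ is nondecreasing, $\liminf_jd(s^{-j}T)\le s^{-2}d_*=0$. Consequently $\Delta(T)=O(T\log T)$, and $\delta(T)\le\Delta(2T)/T=O(\log T)$.

Put $a=s-s^2$. Since $\delta(a^{-j})=O(j)$, there are arbitrarily large $T=a^{-j}$ with $\delta(T)\le\delta(aT)+C$. For these $T$,

$$\Delta(sT)\ge(s-a)T\delta(aT)\ge s^2T\delta(T)-CT .$$

However, (5.14) with $\lambda=s$ gives $\Delta(sT)\le s^2T\delta(T)-T\omega(T)$. Since $\omega(T)\to\infty$, this is a contradiction, and Theorem 3.2 follows.

## 6 Conclusions

On a compact interval and for $n\ge4$, we have determined exactly which Hölder classes guarantee that the parameterization of [5] is complete for some prior in $L^p$. Bounded priors allow no improvement of the Lipschitz exponent, whereas every finite $p$ allows some. The improvement stops at $p=p_n$ and $s=(n-2)/(n-1)$. Below this exponent there are bases for which every integrable prior fails on a set of moments of positive volume. Since the threshold tends to $1$ as $n\to\infty$, no Hölder exponent smaller than $1$ serves for all numbers of moments.

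The examples are explicit, but the universal priors come from a minimax argument and are not. By Lemma 2.1, adding a positive multiple of a universal prior to any prior produces a universal prior. Under the hypotheses of Theorem 3.2 with $p<\infty$, universal priors are therefore dense among the priors in $L^p$. We have not addressed how to compute one from the basis, or the conditioning of the resulting optimization problem.
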